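\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{stmt}[thm]{Statement}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\om}{\omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Twin}{Twin}

\begin{document}

\title{Short Uniqueness Proofs for Tomographic Phase Retrieval with a Random Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fannjiang's uniqueness theorem for an $n\times n\times n$ object and $n+1$
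coded diffraction patterns is revisited. An example with $n=2$ shows that the
theorem is false as printed, so some exceptions must be allowed. Short,
self-contained proofs are given that it holds for every object and almost
every measurement scheme, in which case $n$ patterns already suffice, and
that it holds for every admissible scheme once finitely many hyperplanes of
objects are excluded.
\end{abstract}

\maketitle

\section{Introduction}

Tomography recovers a 3D object from its 2D projections \cite{Nat}. In X-ray
and electron diffraction only the Fourier intensities of the projections are
recorded, and so a phase retrieval problem has to be solved as well. A random
phase mask helps: one coded pattern almost surely determines a projection
that is not supported on a line, up to a phase factor, a shift and a
conjugate inversion \cite{F12}. When does the fact that all the projections
come from one object remove these ambiguities?

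The main theorem of Fannjiang \cite[Theorem 5.8]{F21} asserts that $n+1$
suitably diverse directions do so for any object on an $n\times n\times n$
grid, provided that none of the projections lies on a line. The argument
there imports the factorization theorem of Hayes \cite{Hayes} and the
irreducibility theorem of \cite{F12}. It compares shifts and inversions case
by case along common lines of Fourier slices, and then uses the last
direction to exclude the possibility that all projections coincide. The
sequel \cite[Theorem 3.5]{F22} notes that a hypothesis $\widehat f(0)\ne0$
was missing and reworks the comparison for two directions at a time.

The printed theorem cannot be proved in full, because it is false (Example
\ref{ex:false}). The amended two-direction statement also has exceptions
(Example \ref{ex:pair}). This note therefore proves the theorem with a null
set of exceptions, which can be placed either among the schemes or among the
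objects. What remains undecided is stated in Section \ref{sec:end}.

Sections \ref{sec:model} and \ref{sec:discrete} set up the model, and Section
\ref{sec:patterns} treats a single pattern from scratch. Section
\ref{sec:unique} contains the main result (Theorem \ref{thm:A}). It covers
every object allowed in \cite{F21}, including those with $\widehat f(0)=0$,
for almost every choice of slopes, such as the random slopes proposed in
\cite[Remark 5.6]{F21}. The simplification comes from viewing an ambiguity as
a nonzero solution of a \emph{linear} system. To exclude it, one only needs a
single choice of directions and of mask coefficients at which the system has
full rank. No comparison of shifts is required, and the last direction is not
measured at all. Theorem \ref{thm:B} covers every admissible scheme by an
argument that uses only the sum of each projection.

\section{Forward model}\label{sec:model}

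We work with the dark-field Born-projection model of \cite{F21}. Let $n\ge2$
and $p=2n-1$, and let $\Z_n$ be the set of $n$ consecutive integers starting
at $-\lfloor n/2\rfloor$. Thus $\Z_p=\{1-n,\dots,n-1\}$. An \emph{object} is
a complex function on $\Z_n^3$. An \emph{array} is a complex function on
$\Z_p^2$, extended by zero to $\Z^2$. It is \emph{non-line} if its support is
not contained in a line.

The mask is $\mu(\bb)=e^{\im\phi(\bb)}$, where the $\phi(\bb)$ are
independent, continuous real random variables. It is known, and it is the
same for all directions. The \emph{coded diffraction pattern} of an array $h$
is $|H|^2$ on the torus $|z_1|=|z_2|=1$, where
\begin{equation}\label{H}
H(\bz)=\sum_{\bb}\mu(\bb)h(\bb)\bz^{\bb}.
\end{equation}
Nyquist samples of this trigonometric polynomial carry the same information.

All our ``almost sure'' and ``almost every'' assertions rest on one fact,
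which follows from Fubini's theorem by induction on the number of variables.
\begin{itemize}
\item[(Z)] A nonzero Laurent polynomial is almost surely nonzero at
independent, continuously distributed points of the unit circle.
\end{itemize}
Applying (Z) to a maximal minor gives the following.
\begin{itemize}
\item[(R)] If a homogeneous linear system with Laurent polynomial
coefficients has only the zero solution for one value of the variables, then
it almost surely has only the zero solution at such random points.
\end{itemize}

\section{Discrete tomography}\label{sec:discrete}

Write $\om^s=e^{2\pi\im s/p}$ for real $s$, and let
$D_p(s)=p^{-1}\sum_{j\in\Z_p}\om^{js}$. As in \cite{AS,F21}, the projection
of $f$ in the direction $(1,\alpha,\beta)$, with slope $\tau=(\alpha,\beta)$,
is the array
\begin{equation}\label{proj}
f_\tau(b_1,b_2)=\sum_{x,y,z\in\Z_n}f(x,y,z)\,
D_p(\alpha x+b_1-y)\,D_p(\beta x+b_2-z).
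\end{equation}
Let $f^{(x)}=f(x,\cdot,\cdot)$ denote the layers of $f$, and let
$\widehat h(\bk)=\sum_\bb h(\bb)\om^{-\bb\cdot\bk}$. Expanding $D_p$ in
\eqref{proj} yields the Fourier slice theorem
\begin{equation}\label{slice}
\widehat f_\tau(\bk)=\sum_{x\in\Z_n}\widehat f^{(x)}(\bk)\,\om^{x\,\tau\cdot\bk},
\qquad \bk\in\Z_p^2 .
\end{equation}

A \emph{scheme} consists of $n$ slopes $\tau_l=(\alpha_l,\beta_l)$ and one
more direction $(0,\alpha_0,\beta_0)\ne0$. We write $f_l=f_{\tau_l}$ for
$1\le l\le n$. The last projection is defined by permuting the axes in
\eqref{proj}: up to an exchange of $y$ and $z$, it is
\[
f_0(b_1,b_2)=\sum_{y,z\in\Z_n}f(b_1,y,z)\,D_p(\gamma y+b_2-z)
\]
for some $\gamma\in\R$. All projections of $f$ have the same sum, namely
$\widehat f(0):=\sum f$. The projection $f_0$, and every $f_\tau$ with
$\alpha=0$, vanishes outside the strip
\[
\Sigma=\Z_n\times\Z_p .
\]
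The other two families of schemes in \cite{F21} arise by permuting the axes.
This may transpose $f_0$, in which case $\Sigma$ is to be transposed in
Theorem \ref{thm:B}; the proofs are the same.

A scheme is \emph{admissible} if, for every $\bk\in\Z_p^2\setminus\{0\}$,
\begin{equation}\label{CT}
\tau_1\cdot\bk,\ \dots,\ \tau_n\cdot\bk\quad\text{are distinct modulo }p.
\end{equation}
We use the Vandermonde argument of \cite{F21} in the following form.
\begin{itemize}
\item[(V)] A sum $\sum_{x\in\Z_n}c_x\om^{xs}$, with the $c_x$ not all zero,
has at most $n-1$ zeros $s$ modulo $p$. In particular it is nonzero at two or
more points of $\Z_p$.
\end{itemize}

\begin{prop}\label{prop:CT}
Suppose that for each $k\in\Z_p$ condition \eqref{CT} holds at $\bk=(j,k)$
for all but at most one $j\in\Z_p$. Then an object $u$ with
$u_1=\dots=u_n=0$ is zero.
\end{prop}

\begin{proof}
By \eqref{slice} and (V), each $\widehat u^{(x)}(j,k)$ vanishes wherever
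\eqref{CT} holds. By (V) in the variable $j$, it vanishes everywhere.
\end{proof}

\section{Diffraction patterns}\label{sec:patterns}

The two results of this section are known \cite{F12,Hayes}; see also
\cite{Yu} for generic irreducibility. We prove the first by reduction to a
trinomial. The width used below is a one-dimensional form of Ostrowski's
Newton polygon argument (see \cite{Gao}), and Eisenstein's criterion was used
for phase retrieval in \cite{FBD}. Recall that
$\C[z_1^{\pm1},z_2^{\pm1}]$ has unique factorization and that its units are
the monomials. We also use the standard fact that the image of a projective
variety under a regular map is Zariski closed \cite[Chapter I, \S5.2]{Sha}.

\begin{prop}\label{prop:irr}
If $h$ is non-line, then the Laurent polynomial \eqref{H} is almost surely
irreducible.
\end{prop}

\begin{proof}
Define the \emph{width} of a finite subset of $\Z^2$, or of a polynomial with
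that support, as the maximum minus the minimum of $b_1+\sqrt2\,b_2$ on it.
Widths add under multiplication, and only monomials have width zero.

Let $T$ be the sum of three monomials whose exponents are the two extreme
points of $\supp h$ and a point of $\supp h$ off the line through them. After
multiplication by a monomial and a $GL_2(\Z)$ change of exponents, $T$ becomes
$1+z_1^d+z_1^ez_2^r$ with $d,r>0$. So $T$ is irreducible, by Eisenstein's
criterion at a linear factor of $1+z_1^d$.

If $H$ is reducible, then the supports $A,B$ of two factors have positive
widths that add up to the width of $T$. Fix one of the countably many such
pairs. The products $PQ$ with $\supp P\subset A$ and $\supp Q\subset B$ form a
Zariski closed set, being the cone over an image of
$\mathbb P(\C^A)\times\mathbb P(\C^B)$. This set does not contain $T$, since
both factors of $T$ would have positive width. Hence some polynomial $\Delta$
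in the coefficients vanishes on the set but not at $T$. As
$\supp T\subset\supp h$, the value $\Delta(H)$ is a nonzero polynomial in
$\mu$, and (Z) applies.
\end{proof}

\begin{cor}\label{cor:one}
Let $h$ be non-line. Almost surely, every array with the same coded pattern
as $h$ has the form $c\,h^\sharp$, where $|c|=1$ and, for some $\mm\in\Z^2$,
\begin{equation}\label{amb}
h^\sharp(\bb)=\frac{\mu(\mm+\bb)}{\mu(\bb)}\,h(\mm+\bb)
\qquad\text{or}\qquad
h^\sharp(\bb)=\frac{\overline{h(\mm-\bb)}}{\mu(\bb)\mu(\mm-\bb)} .
\end{equation}
\end{cor}

\begin{proof}
Let $G$ be the polynomial \eqref{H} of the other array, and put
$H^*(\bz)=\overline{H(1/\bar\bz)}$. Then $GG^*=HH^*$. So $G$ has the same
width as $H$, and the prime $H$ divides $G$ or $G^*$. The quotient is a
monomial of modulus one on the torus. Comparing coefficients gives
\eqref{amb}.
\end{proof}

We write $\Twin(h)(\bb)=\overline{h(-\bb)}$ for the twin image of $h$.

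\section{Uniqueness theorems}\label{sec:unique}

We say that a set of patterns \emph{determines} $f$ if, with probability one,
every object $g$ producing the same patterns equals $e^{\im\theta}f$ for some
$\theta\in\R$. Here $g$ and $\theta$ may depend on the mask. Theorem 5.8 of
\cite{F21} reads as follows.

\begin{stmt}\label{stmt}
If the scheme is admissible and $f_0,\dots,f_n$ are non-line, then their
coded patterns determine $f$.
\end{stmt}

\begin{ex}[Exceptions are unavoidable]\label{ex:false}
Take $n=2$, $\tau_1=(0,0)$, $\tau_2=(1,\frac12)$ and the last direction
$(0,1,0)$. This scheme is admissible, since
$\tau_2\cdot\bk\in\{\pm\frac12,\pm1,\pm\frac32\}$ for $\bk\ne0$. With rows
$y=-1,0$ and columns $z=-1,0$, define objects $u,v$ by
\[
u^{(-1)}=-u^{(0)}=\begin{pmatrix}2&1\\-2&-1\end{pmatrix},\qquad
v^{(-1)}=\begin{pmatrix}2&1\\0&0\end{pmatrix},\qquad
v^{(0)}=\begin{pmatrix}0&0\\-1&-2\end{pmatrix}.
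\]
The projection with slope $\tau_2$ leaves the layer $x=0$ unchanged. It moves
the layer $x=-1$ down one row and turns the row $(2,1,0)$ into $(1,2,0)$,
because $D_3(\frac12)=\frac23$ and $D_3(\frac32)=-\frac13$. Omitting zero
rows and columns, we find
\[
u_0=u_1=0,\qquad v_2=0,\qquad
v_0=v_1=\begin{pmatrix}2&1\\-1&-2\end{pmatrix},\qquad
u_2=\begin{pmatrix}-2&-1\\3&3\\-1&-2\end{pmatrix}.
\]
Thus $f=v+u$ has three non-line projections, and $g=v-u$ satisfies $g_0=f_0$,
$g_1=f_1$ and $g_2=-f_2$. The patterns agree for every mask, but $g$ is not a
multiple of $f$.
\end{ex}

Our main result shows that, for a given object, such schemes form a null set.

\begin{thm}[Every object, almost every scheme]\label{thm:A}
Let $f$ be any object that is not supported in the plane $x=0$. For almost
every $(\tau_1,\dots,\tau_n)\in\R^{2n}$, the coded patterns of
$f_1,\dots,f_n$ determine $f$.
\end{thm}

\begin{rmk}
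If $f$ is supported in the plane $x=0$, then $f_0$ lies on a line. Hence the
theorem applies to every object allowed in Statement \ref{stmt}, whatever the
last direction is. The null set of slopes depends on $f$, as does the null
set of masks.
\end{rmk}

\begin{proof}
Choose $x_0\ne0$ with $f^{(x_0)}\ne0$. Using (V) in each frequency variable,
fix $k\ne0$ in $\Z_p$ such that $\widehat f^{(x_0)}(j,k)\ne0$ for at least
two values of $j\in\Z_p$.

\emph{Step 1: there is no room for a shift.}
Each entry of $f_\tau$ is a Laurent polynomial in $\om^\alpha,\om^\beta$. Let
$S$ be the set of pixels where this polynomial is nonzero, so that
$\supp f_\tau=S$ for almost every $\tau$. By \eqref{slice}, each row $b_1$
satisfies
\[
\sum_{b_2}f_\tau(b_1,b_2)\,\om^{-b_2k}
=\frac1p\sum_{x,j}\widehat f^{(x)}(j,k)\,\om^{b_1j}\,\om^{\alpha xj+\beta xk}.
\]
The exponents $(xj,xk)$ with $x\ne0$ are distinct, so this sum depends on
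$\beta$. The same sum with $0$ in place of $k$ does not. If the row contained
at most one point of $S$, the first sum would be a constant multiple of the
second. So every row of $\Z_p^2$, and by symmetry every column, contains two
points of $S$.

In particular $S$ is not contained in a line, and $\pm(S-\mm)\subset\Z_p^2$
only for $\mm=0$. Put $X(\bb)=1/(\mu(\bb)\mu(-\bb))$. For almost all slopes,
Corollary \ref{cor:one} shows that, almost surely, any $g$ with the same
patterns as $f$ satisfies
\begin{equation}\label{sys}
g_l=c_lf_l\quad(l\notin I),\qquad g_l=c_l\,X\Twin(f_l)\quad(l\in I)
\end{equation}
for some $I\subset\{1,\dots,n\}$ and some nonzero numbers $c_l$.

\emph{Step 2: a linear system of full rank.}
Choose $\ba=(n-1,a_2)$ with $-\ba\in S$, and note that $\ba\notin\Sigma$. Let
$E$ be the indicator function of $\{\ba,-\ba\}$. For each $l\ge2$ let $h_l$
stand for either $f_l$ or $E\Twin(f_l)$. We claim that, for almost all
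slopes, the system
\begin{equation}\label{test}
u_1=0\ \text{ outside }\{\ba,-\ba\},\qquad u_l=d_lh_l\quad(2\le l\le n)
\end{equation}
for an object $u$ and numbers $d_2,\dots,d_n$ has only the zero solution. The
coefficients are Laurent polynomials in $\om^{\alpha_l},\om^{\beta_l}$, so by
(R) it suffices to find one such choice of slopes.

Since $2(n-1)\equiv-1\pmod p$, one of our two values of $j$ gives a frequency
$\bk=(j,k)$ with $2\ba\cdot\bk\not\equiv0\pmod p$. Take the single-axis tilt
\[
\tau_l=(0,\beta)+s_l\,(k,-j),\qquad s_1=0,
\]
and consider the functional
\[
\Lambda(h)=\widehat h(\bk)-\om^{\ba\cdot\bk}\,\widehat h(0)
=\sum_\bb h(\bb)\big(\om^{-\bb\cdot\bk}-\om^{\ba\cdot\bk}\big).
\]
As $\tau_l\cdot\bk=\beta k$ for all $l$, formula \eqref{slice} gives
$\Lambda(u_l)=\Lambda(u_1)$. This value is zero: $\Lambda$ ignores the pixel
$-\ba$, and $u_1(\ba)=0$ because $\alpha_1=0$ and $\ba\notin\Sigma$. On the
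other hand,
\[
\Lambda(f_l)=\sum_x\widehat f^{(x)}(\bk)\,\om^{x\beta k}
-\om^{\ba\cdot\bk}\widehat f(0),\qquad
\Lambda(E\Twin(f_l))=\overline{f_l(-\ba)}\,
\big(\om^{-\ba\cdot\bk}-\om^{\ba\cdot\bk}\big).
\]
For $l\ge2$ both are nonzero for almost every $(\beta,s_2,\dots,s_n)$. Indeed
the first is nonconstant in $\beta$, and for the second we use that
$-\ba\in S$ and that the linear map $(\beta,s_l)\mapsto\tau_l$ is invertible.
Also, for almost every such choice, \eqref{CT} holds at all frequencies off
the line $\R\bk$, and this line has only one point with a given second
coordinate.

Fix a choice with these properties. Then $d_l=0$ and $u_l=0$ for $l\ge2$. The
only possibly nonzero entry of $u_1$ equals the sum of $u_2$, so $u_1=0$ too.
Proposition \ref{prop:CT} gives $u=0$, and the claim is proved.

\emph{Step 3: conclusion.}
Fix slopes such that all $f_l$ have support $S$ and the claim holds for every
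choice of the $h_l$ and every relabeling of the directions. If $I$ is empty,
then $u=g-c_1f$ solves \eqref{test}. Hence $g=c_1f$, and $|c_1|=1$.

Now consider one of the finitely many nonempty sets $I$, say with $1\in I$.
Regard \eqref{sys} as a linear system for $(g,c_1,\dots,c_n)$ whose
coefficients are polynomials in the variables $X(\bb)=X(-\bb)$. At $X=E$ the
claim gives $g=0$ and $c_2=\dots=c_n=0$, and then $c_1=0$ because
$f_1(-\ba)\ne0$. The actual values $X(\bb)$, one for each set $\{\bb,-\bb\}$,
are independent and continuously distributed. So by (R) the system almost
surely has only the zero solution, and this $I$ does not occur.
\end{proof}

Alternatively, one can keep all admissible schemes and place the exceptions
among the objects. The proof below takes from \cite{F21} the idea of tracking
individual mask values, and from \cite{F22} the use of $\widehat f(0)$ to
equalize the phases.

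\begin{thm}[Every scheme, almost every object]\label{thm:B}
Statement \ref{stmt} holds whenever
\begin{itemize}
\item[(i)] $\widehat f(0)\ne0$;
\item[(ii)] no two nonzero entries of the same projection add up to zero;
\item[(iii)] some projection has a nonzero entry outside $\Sigma$.
\end{itemize}
\end{thm}

\begin{proof}
By Corollary \ref{cor:one}, $g_l=c_lf_l^\sharp$ with $|c_l|=1$ for
$0\le l\le n$. The sum $L_l$ of the entries of $f_l^\sharp$ is a Laurent
polynomial in the mask, and $|L_l|=|\widehat g(0)|$ for all $l$. There are
countably many choices in \eqref{amb}. So by (Z), almost surely only those
choices occur for which all the $|L_l|^2$ are one and the same Laurent
polynomial $M$.

Call $l$ \emph{trivial} if $f_l^\sharp$ is given by the first formula in
\eqref{amb} with $\mm=0$. Suppose that $l$ is not trivial, and let
$\bb\in\supp f_l$. The sum $L_l$ has at least three terms, and $\mu(\bb)$
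occurs in one or two of them. No terms cancel: equal monomials arise only in
pairs, from the second formula, and then (ii) applies. Hence $L_l$ contains
two different powers of $\mu(\bb)$, and so $M=|L_l|^2$ depends on $\mu(\bb)$.

But $M=|L_0|^2$ involves only pixels of $\Sigma$, since $f_0$ and $g_0$ are
supported there. Therefore the index in (iii) is trivial. This makes $M$
constant, and so every $l$ is trivial. Now $g_l=c_lf_l$ with
$c_l=\widehat g(0)/\widehat f(0)$ for all $l$, and Proposition \ref{prop:CT}
gives $g=c_1f$.
\end{proof}

\begin{rmk}
For any admissible scheme, (i)--(iii) hold outside finitely many hyperplanes.
Indeed, on a single layer the functional $f\mapsto f_l(b_1,b_2)$ is a tensor
product of two vectors of the form $w_b=(D_p(s+b-y))_{y\in\Z_n}$. For integer
$s$, the nonzero $w_b$ are distinct coordinate vectors. For other $s$, the
$w_b$ have no zero entry, and the ratio $D_p(s+b)/D_p(s+b+1)$ is a
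nonconstant affine function of $\cot(\pi(s+b)/p)$, so it determines $b$. Thus
nonzero functionals at different pixels are never proportional, which settles
(ii). For (iii), condition \eqref{CT} at $\bk=(1,0)$ gives some
$\alpha_l\notin p\Z$. On the layer $x=-1$, where $s=-\alpha_l$, we then have
$w_b\ne0$ for some $b\notin\Z_n$.
\end{rmk}

\begin{ex}[The effect of cancellation]\label{ex:pair}
Let $n\ge3$, let $e_1,e_2,e_3$ be the coordinate vectors, and put
\[
f=(\delta_{e_3}+\delta_{-e_3})+2(\delta_{e_1}-\delta_{-e_1})
+(\delta_{e_2}-\delta_{-e_2}).
\]
Then $\widehat f(0)=2$, and the projections along $e_1$ and $e_2$ are
non-line and different. Obtain $g$ by multiplying the last bracket by
$-X(1,0)/X(0,1)$, with $X$ as in \eqref{sys}. The projection along $e_2$ is
unchanged. The projection $h$ along $e_1$ becomes $X\Twin(h)/X(0,1)$, which
has the same coded pattern as $h$ and is almost surely not a multiple of it.
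So $\widehat f(0)\ne0$ does not by itself ensure that two patterns determine
two different non-line projections, as is stated in the arXiv version of
\cite[Theorem 3.5]{F22}.
\end{ex}

\section{Conclusion and discussion}\label{sec:end}

Statement \ref{stmt} fails for some pairs of an object and a scheme. For each
object the failures form a null set of schemes (Theorem \ref{thm:A}), and for
each admissible scheme they lie in finitely many hyperplanes of objects
(Theorem \ref{thm:B}). In particular the central conclusion of \cite{F21},
that $n+1$ coded patterns suffice, is valid for all the objects considered
there when the slopes are drawn at random, and the count improves to $n$.

We have not described the exceptional pairs exactly. Our counterexample has
$n=2$, and we do not know whether Statement \ref{stmt} fails for large $n$.
Nor do we know whether (ii) and (iii) can be dropped from Theorem
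\ref{thm:B}, that is, whether adding $\widehat f(0)\ne0$ alone repairs the
statement for every admissible scheme. Example \ref{ex:pair} shows that the
two-direction reduction does not settle this question.

\end{document}
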